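# The minimax cost of time-varying mini-batches in stochastic approximation for streaming data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a gradient method can approach the Cramér–Rao bound $\Lambda/N$ when $N$ observations arrive in mini-batches of sizes $n_1,\dots,n_T$ and each mini-batch is evaluated at one point. Godichon-Baggioni, Werge and Wintenberger obtained the mean squared error $\Lambda/N+O(N^{-7/6})$ for sublinear polynomial schedules. Under their assumptions we treat arbitrary schedules, and we prove lower bounds for all algorithms of this kind. We show that i) the Cramér–Rao bound is attainable uniformly in the dimension if and only if $n_T/N\to0$, ii) for nondecreasing schedules with this property, the minimax excess error has order $N^{-3/2}+n_T/N^2$, and iii) when the second term dominates, its exact constant solves an extremal problem for polynomials. For regularly growing large mini-batches, the best algorithm loses the equivalent of $c_\kappa$ mini-batches, where $(\sqrt\kappa-1)^2/(4\sqrt\kappa)\le c_\kappa\le\sqrt\kappa/2$ and $\kappa$ is the condition number.

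## 1. Introduction

In many applications, the data source decides how many observations arrive at a time. A learner that makes one update per mini-batch then gets accurate gradients from large mini-batches, but few chances to act on them. We ask how much statistical accuracy this costs.

The benchmark is the Cramér–Rao bound $\Lambda/N$, which Polyak–Ruppert averaging attains asymptotically [16, 17]. Godichon-Baggioni, Werge and Wintenberger [7] extended the non-asymptotic analysis of Bach and Moulines [1] to their averaged stochastic streaming gradient (ASSG) algorithm. For $n_t=\lceil C_\rho t^\rho\rceil$ with $|\rho|<1$, their Theorem 2 and Corollary 4 give a root mean squared error of $(\Lambda/N)^{1/2}+O(N^{-2/3})$. The excess mean squared error is therefore $O(N^{-7/6})$. They list mini-batches of arbitrary size as a direction for future work.

**Contributions.** We prove a dimension-free, non-asymptotic bound for every schedule (Theorem 1). On the schedules of [7], it lowers the excess to $O(N^{-4/3})$ for ASSG itself, and to $O(N^{-3/2})$ for a variant that knows the horizon. We then prove lower bounds for every schedule and every algorithm that queries one point per mini-batch (Theorem 2). Together, these give a necessary and sufficient condition for efficiency (Corollary 3) and the minimax order of the excess (Corollary 4). For large nondecreasing mini-batches we find the exact minimax constant (Theorem 3).

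**Organization.** Section 2 defines the model and Section 3 the algorithms. Section 4 states the results and compares them with earlier work. Section 5 gives examples, and Section 6 discusses limitations. The proofs are in Appendices A and B.

## 2. Problem formulation

We estimate the minimizer $\theta^*$ of $F(\theta)=\mathbb E[f(\theta)]$ on $\mathbb R^d$, starting from a deterministic $\theta_0$ with $\|\theta_0-\theta^*\|\le D_0$.

**Assumption 1** (growth of the gradient). For all $\theta$, $\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2$ and $\|\nabla F(\theta)\|\le L\|\theta-\theta^*\|$, where $\mu>0$.

**Assumption 2** (Hessian Lipschitz at the minimizer). $F$ is twice differentiable, and $H=\nabla^2F(\theta^*)$ satisfies $\|\nabla^2F(\theta)-H\|\le L'\|\theta-\theta^*\|$ for all $\theta$.

The first inequality follows from the quasi-strong convexity assumed in [7], where $L$ and $L'$ are called $C_\nabla$ and $C_\nabla'$. The spectrum of $H$ lies in $[\mu,L]$.

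**Streaming framework and notation.** A *schedule* is a deterministic sequence of integers $n_t\ge1$, and $N_t=\sum_{u\le t}n_u$. Mini-batch $t$ consists of random functions $f_{t,1},\dots,f_{t,n_t}$, all of which are independent.

In round $t$, a *streaming algorithm* chooses one point and observes the $n_t$ gradients at that point. We write $g_t$ for their mean. After $T$ rounds it returns an estimate. It may be randomized, use unlimited memory, and know the schedule, the horizon and the constants in the assumptions.

For random vectors, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. We set
$$\kappa=L/\mu,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

## 3. Stochastic streaming gradient algorithms

A mini-batch much larger than all earlier data is evaluated at a poor point, so we cap its weight. With $C_f$ from Assumption 4 below, put $\epsilon=2^{-13}(\mu/C_f)^2$, $W_0=0$ and
$$w_t=\min\{n_t,\ \epsilon(1+W_{t-1})\},\qquad W_t=W_{t-1}+w_t .$$
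We call $B_t=N_t-W_t$ the *overflow*.

A sequence $m_0,\dots,m_T$ is *admissible* if:

- $m_0=1$, $m_t\ge\max\{1,w_t/\epsilon\}$ and $|m_t-m_{t-1}|\le w_t$;
- it is nondecreasing up to an index $s\le T$ and nonincreasing afterwards;
- $m_s\ge W_T^{2/3}/4$.

Take the learning rate $\gamma_t=8w_t/(\mu m_t)$ and $z_0=\theta_0$. With $g_t$ evaluated at $\theta_{t-1}$, define
$$
\begin{aligned}
\theta_t&=\theta_{t-1}-\gamma_tg_t+\frac{(m_{t-1}-m_t)_+}{m_t}(\theta_{t-1}-z_{t-1}),\\
z_t&=z_{t-1}+\frac{(m_t-m_{t-1})_+}{m_t}(\theta_{t-1}-z_{t-1}),\qquad
\bar\theta_T=\frac1{W_T}\sum_{t\le T}w_t\theta_{t-1}.
\end{aligned}\tag{1}
$$
Up to time $s$, $(\theta_t)$ is the stochastic streaming gradient recursion of [7]. Afterwards $z_t$ is frozen, and the iterate is pushed slightly away from it. In both phases, induction gives
$$S_t:=\sum_{u\le t}w_ug_u=\frac\mu8\,m_t(z_t-\theta_t).\tag{2}$$
Thus (1) is a form of dual averaging [14] with a moving center. Decreasing $m_t$ shrinks the accumulated gradient $S_t$, which is a leading source of error in averaging.

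## 4. Non-asymptotic convergence analysis

**Assumption 3** (unbiased gradients). $\mathbb E[\nabla f_{t,i}(\theta)]=\nabla F(\theta)$ for all $\theta$.

**Assumption 4** (fourth moments and covariance). For all $\theta$,
$$\|\nabla f_{t,i}(\theta)-\nabla f_{t,i}(\theta^*)\|_4\le C_f\|\theta-\theta^*\|,\qquad\|\nabla f_{t,i}(\theta^*)\|_4\le\sigma,\qquad\operatorname{Cov}(\nabla f_{t,i}(\theta^*))\preceq\Sigma .$$

**Discussion of the assumptions.** The hypotheses of [7, Theorem 2], taken on $\mathbb R^d$, imply Assumptions 1–4. Enlarging constants if necessary, we take $C_f\ge L$ and $\operatorname{Tr}\Sigma\le\sigma^2$. Put
$$\Lambda=\operatorname{Tr}(H^{-1}\Sigma H^{-1}),\qquad\bar\delta_T=\mathbb E\|\bar\theta_T-\theta^*\|^2 .$$
The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\mu,L,L',C_f,\sigma,D_0$. In statements with $O$, $o$ or $\sim$, the schedule is fixed, $T\to\infty$, and the estimate is uniform over problems.

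### 4.1 Upper bounds for arbitrary mini-batches

**Theorem 1** (any schedule). *Suppose Assumptions 1–4 hold. For every schedule and every admissible $(m_t)$,*
$$\bar\delta_T\le\frac\Lambda{W_T}+\frac C{W_T^2}\Big(m_T+I_{1/2}+I_1^2+\sqrt{W_T}\,(1+I_{3/2})\Big),\qquad I_a:=\sum_{t\le T}\frac{w_t}{m_t^a}.$$

**Sketch of proof.** We start from the decomposition of Polyak and Juditsky [16], but expand the square instead of using Minkowski's inequality. The linear part is controlled through two scalar runs of the algorithm. The nonlinear part is only weakly correlated with the leading term.

**Related work.** For $n_t=1$, the excess $O(N^{-7/6})$ of [1] was improved to $O(N^{-5/4})$ by Gadat and Panloup [5]. Sheshukova et al. [19] obtain a remainder $O(N^{-3/4})$ in root mean squared error by Richardson–Romberg extrapolation. ROOT-SGD [11] has a higher-order term $O(N^{-3/2})$, using strong convexity and two gradients per observation. So the exponent $3/2$ itself is known for unit mini-batches. Our subject is the optimal dependence on the schedule.

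Mini-batch averaging for least squares is analyzed in [9]. Closest to this paper, Suvorikova et al. [20] study three specific methods with a constant mini-batch size $n$. For averaged Nesterov iterations, they find a relative variance error of order $\sqrt\kappa/T$ on quadratics. With additive noise, they also prove first-order efficiency on nonlinear problems when $\log n\ll T\ll n$. Shen and Li [18] compute minimax values of averaging and batching rules for a prescribed stochastic gradient recursion on quadratics.

**Corollary 1** (ASSG without a horizon). *Let*
$$m_t=\max\{(1+W_t)^{2/3},e_t\},\qquad e_t=\sup_{u\ge1}\big\{w_u/\epsilon-(W_u-W_t)_+\big\}.$$
*Then $\bar\delta_T\le\Lambda/W_T+Cm_T/W_T^2$ for all $T$. If $n_t/N_t\to0$, then $e_T=o(N_T)$ and*
$$\bar\delta_T\le\frac\Lambda{N_T}+O\Big(N_T^{-4/3}+\frac{e_T}{N_T^2}\Big).$$
*The last bound also holds for the ASSG average $N_T^{-1}\sum_{t\le T}n_t\theta_{t-1}$ of [7]. For $n_t=\lceil C_\rho t^\rho\rceil$, one has $e_T=O(n_T)$.*

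**Corollary 2** (known horizon). *Let $\bar m=\max\{1,\max_{t\le T}w_t/\epsilon\}$ and $m_t=\min\{1+W_t,\ \bar m+W_T-W_t\}$. If $B_T\le N_T/2$, then*
$$\bar\delta_T\le\frac\Lambda{N_T}+C\,\frac{\sqrt{N_T}+\max_{t\le T}n_t+B_T}{N_T^2}.$$

**Size of the overflow.** The overflow is bounded whenever $n_t/N_t\to0$. For polynomial schedules it is at most a constant times $C_\rho\log^{1+\rho}(2C_\rho)$. Both facts are proved in Proposition 3.

### 4.2 Lower bounds for all streaming algorithms

Fix $C_f\ge L>\mu>0$ and $L',\sigma,D_0>0$. Let $\mathcal P$ be the class of i.i.d. problems, in all dimensions, that satisfy Assumptions 1–4 with $\|\theta^*\|\le D_0$, where $\Sigma$ is the true covariance and $\operatorname{Tr}\Sigma\ge\sigma^2/2$. On this class, $\sigma^2/(2L^2)\le\Lambda\le\sigma^2/\mu^2$. Define
$$\mathcal D_T=\inf_{\hat\theta}\ \sup_{\mathcal P}\ N_T\Big(\frac{\mathbb E\|\hat\theta-\theta^*\|^2}{\Lambda/N_T}-1\Big),$$
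where the infimum is over streaming algorithms.

An error of $\Lambda/(N_T-x)$ with $x\ll N_T$ gives a value close to $x$. Thus $\mathcal D_T$ counts lost observations, like the deficiency of Hodges and Lehmann [8].

Let $\mathcal R_k$ be the set of real polynomials $R$ of degree at most $k$ with $R(0)=1$, and put
$$V_T=\inf_{R_1\in\mathcal R_1,\dots,R_T\in\mathcal R_T}\ \max_{\lambda\in[\mu,L]}\ \sum_{k=1}^Tn_{T+1-k}\,R_k(\lambda)^2 .$$

**Theorem 2** (any algorithm). *For every schedule and all $1\le j\le T$,*
$$\mathcal D_T\ge\max\Big\{V_T,\ \ c\sqrt{N_T},\ \ \tfrac12N_j-e^{Cj}\Big\}-C .$$
*Moreover,*
$$\sum_{k=1}^Tq^{2k}\,n_{T+1-k}\ \le\ V_T\ \le\ \sum_{k=1}^T\frac{n_{T+1-k}}{\cosh^2(k\log q)}.\tag{3}$$

**Sketch of proof.** An efficient estimate must multiply the noise of each mini-batch by $H^{-1}$. For the $k$-th mini-batch from the end, in high dimension, it can only apply a polynomial of degree less than $k$. This gives $V_T$. The second term arises because no query can be reliably closer to $\theta^*$ than $N_T^{-1/2}$. The third arises because early mini-batches are evaluated where a local change of $F$ is invisible.

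Polynomial lower bounds go back to Nemirovski and Yudin [13]. We adapt the block Krylov reduction of Chewi et al. [2], used for linear systems in [4], to a right-hand side that is revealed gradually. Minimax duality over spectra also appears in [18].

**Corollary 3** (criterion for efficiency). *For any infinite schedule, the following are equivalent:*

1. *$n_t/N_t\to0$;*
2. *ASSG with some deterministic learning rate has mean squared error at most $(1+o(1))\Lambda/N_T$, uniformly on $\mathcal P$;*
3. *$\mathcal D_T=o(N_T)$.*

**Corollary 4** (minimax order). *If $(n_t)$ is nondecreasing and $n_t/N_t\to0$, then for all large $T$,*
$$\mathcal D_T\asymp\sqrt{N_T}+n_T .$$
*If $n_t=\lceil C_\rho t^\rho\rceil$ with $\rho>-1$ and $C_\rho\ge1$, then for all $T\ge C\log(2C_\rho)$,*
$$\mathcal D_T\asymp\sqrt{N_T}+n_T+C_\rho\log^{1+\rho}(2C_\rho).$$
*In the second statement the constants may depend on $\rho$, but not on $C_\rho$.*

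### 4.3 The exact cost of large mini-batches

Define
$$c_\kappa=\lim_{K\to\infty}c_{\kappa,K},\qquad c_{\kappa,K}=\inf_{R_k\in\mathcal R_k}\ \max_{\lambda\in[\mu,L]}\ \sum_{k=1}^KR_k(\lambda)^2 .$$
The sequence is nondecreasing, and by scaling it depends only on $\kappa$.

**Theorem 3** (exact constant). *Suppose $(n_t)$ is nondecreasing, $n_t/N_t\to0$ and $n_t/\sqrt{N_t}\to\infty$. Then*
$$\mathcal D_T\sim V_T .$$
*If also $n_{t+1}/n_t\to1$, then*
$$\mathcal D_T\sim c_\kappa\,n_T,\qquad\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}\le c_\kappa\le\frac{\sqrt\kappa}2 .$$

**Sketch of proof.** We stop (1) a fixed number $K$ of rounds before the horizon. The last $K$ queries follow a backward recurrence, as in Clenshaw's summation method [3]; a related time reversal appears in [10]. The recurrence applies a different prescribed polynomial of $H$ to the noise of each late mini-batch. It uses one query per round and does not require $H$.

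## 5. Examples

For $n_t=\lceil C_\rho t^\rho\rceil$ with $C_\rho$ fixed, the excess over $\Lambda/N$ is as follows.

| Mini-batch rate | Bound in [7] | ASSG (Corollary 1) | Minimax order (Corollary 4) |
|---|---|---|---|
| $-1<\rho<1$ | $N^{-7/6}$ | $N^{-4/3}$ | $N^{-3/2}$ |
| $1\le\rho<2$ | none stated | $N^{-4/3}$ | $N^{-(2+\rho)/(1+\rho)}$ |
| $\rho\ge2$ | none stated | $N^{-(2+\rho)/(1+\rho)}$ | $N^{-(2+\rho)/(1+\rho)}$ |

**Discussion.** Mini-batches can grow linearly without changing the minimax order. For $\rho>1$, the minimax ratio of the error to $\Lambda/N$ is
$$1+\frac{(1+\rho)c_\kappa+o(1)}T .$$
For $\rho\ge2$, ASSG attains the minimax order without knowing the horizon.

The schedule $n_t=\lceil e^{\sqrt t}\rceil$ is still efficient and is covered by Theorem 3. Geometric growth is not efficient for any algorithm. For $n_t=\lceil a^t\rceil$ with $a>1$, Theorem 2 gives $\liminf\mathcal D_T/N_T\ge q^2(a-1)/(a-q^2)$.

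## 6. Conclusions

A stream can be used efficiently exactly when its latest mini-batch is a vanishing fraction of the data. For nondecreasing schedules, the number of lost observations then has order $\sqrt N+n_T$. It is asymptotically $V_T$ when $n_T\gg\sqrt N$.

**Future perspectives.** The results have several limits.

- Our learning rates use $\mu$ and $C_f$, unlike those of [7]. We have not optimized $\epsilon$ or $C$, and we do not treat projected algorithms.
- The lower bounds concern one query point per mini-batch. Except for the term $\sqrt N$, they use high-dimensional problems, so the answer in a fixed dimension may be smaller.
- We do not determine the constant when $n_T=O(\sqrt N)$, or the order of $\mathcal D_T$ for general non-monotone schedules.

## Appendix A. Proofs

We write $N=N_T$ and $W=W_T$. Propositions 1–4 are in Appendix B.

### A.1 Proofs for Section 4.1

The algorithm commutes with translations, so take $\theta^*=0$. Put
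$$h_t=\frac{w_t}{m_t}\le\epsilon,\qquad p_t=\frac{(m_{t-1}-m_t)_+}{m_t}\le h_t,\qquad\ell=\frac{1+\log m_s}{m_s}.$$
Admissibility gives $|m_{t-1}/m_t-1|\le h_t$, $\ell\sqrt W\le C$ and $\ell^2m_T\le C$.

Decompose
$$g_t=H\theta_{t-1}+\xi_t+\zeta_t+r(\theta_{t-1}),\qquad\xi_t=\frac1{n_t}\sum_i\nabla f_{t,i}(0),\qquad r(\theta)=\nabla F(\theta)-H\theta .$$
The $\xi_t$ are independent and centered, and $(\zeta_t)$ is a martingale difference sequence. Proposition 1, applied conditionally on the past, and Assumption 2 give
$$\|\xi_t\|_4^2\le\frac{4\sigma^2}{n_t},\qquad\|\zeta_t\|_4^2\le\frac{16C_f^2}{n_t}\|\theta_{t-1}\|_4^2,\qquad\|r(x)-r(y)\|\le L'(\|x\|+\|y\|)\|x-y\|.\tag{4}$$
Summing with weights $w_t$,
$$WH\bar\theta_T=S_T-M_T-X_T,\qquad M_T=\sum_{t\le T}w_t\xi_t,\qquad X_T=\sum_{t\le T}w_t\big(\zeta_t+r(\theta_{t-1})\big).\tag{5}$$
Since $w_t\le n_t$, Proposition 1 gives $\|M_T\|_4\le C\sqrt W$.

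**Lemma 1** (moments). *For $t\le T$, $\|\theta_t\|_4+\|z_t\|_4\le Cm_t^{-1/2}$ and $\|S_t\|_4\le Cm_t^{1/2}$.*

*Proof.* Since $\gamma_t\le\mu/L^2$, Assumption 1 gives
$$\|\theta-\gamma_t\nabla F(\theta)\|\le(1-\mu\gamma_t)^{1/2}\|\theta\|\le(1-4h_t)\|\theta\|.$$
Hence the conditional mean of $\theta_t$ given the past has $L^4$ norm at most $(1-3h_t)\|\theta_{t-1}\|_4+p_t\|z_{t-1}\|_4$. Convexity of the square and Proposition 1 yield
$$\|\theta_t\|_4^2\le(1-3h_t)\|\theta_{t-1}\|_4^2+p_t\|z_{t-1}\|_4^2+8\gamma_t^2\big(\|\xi_t\|_4^2+\|\zeta_t\|_4^2\big).$$
The choice of $\epsilon$ ensures $128C_f^2\gamma_t^2\le h_t$. By (4),
$$\|\theta_t\|_4^2\le(1-2h_t)\|\theta_{t-1}\|_4^2+p_t\|z_{t-1}\|_4^2+Ch_t/m_t .$$

For $t\le s$ we have $p_t=0$, so Proposition 2 gives the bound on $\theta_t$. In this range,
$$m_tz_t=\theta_0+\sum_{u\le t}(m_u-m_{u-1})\theta_{u-1},\tag{6}$$
and comparison with an integral gives the bound on $z_t$.

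For $t\ge s$ we have $z_t=z_s$, so $\|z_t\|_4^2\le C/m_s\le C/m_t$. Proposition 2 therefore applies up to time $T$. The bound on $S_t$ follows from (2). ∎

A superscript $\circ$ denotes the *linear run*: recursion (1) started at $0$, with gradients $H\theta^\circ_{t-1}+\xi_t$. For $\lambda\in[\mu,L]$ we also use two scalar linear runs with $H=\lambda$:

- **(a)** the $\xi_t$ are independent symmetric signs multiplied by $w_t^{-1/2}$;
- **(b)** $\xi_t=1$ for all $t$.

The proof of Lemma 1 needs only $\|\xi_t\|_4^2\le C/w_t$, so it applies to the linear run and to (a). Run (b) is a noiseless problem with minimizer $-1/\lambda$, so Lemma 1 applies to it after translation. All constants are uniform in $\lambda$.

**Lemma 2** (linearization). *For $t\le T$,*
$$\|\theta_t-\theta_t^\circ\|_2\le C(m_t^{-1}+\ell),\qquad\|z_T-z_T^\circ\|_2\le C\ell,\qquad\|S_T-S_T^\circ\|_2\le C(1+\ell m_T).$$

*Proof.* The difference $y_t=\theta_t-\theta_t^\circ$ satisfies
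$$y_t=\big((1+p_t)I-\gamma_tH\big)y_{t-1}-p_t(z_{t-1}-z^\circ_{t-1})-\gamma_tr(\theta_{t-1})-\gamma_t\zeta_t .$$
The matrix has norm at most $1-7h_t$. By (4) and Lemma 1, $\gamma_t\|r(\theta_{t-1})\|_2\le Ch_t/m_t$ and $\gamma_t^2\|\zeta_t\|_2^2\le Ch_t/m_t^2$. Orthogonality of $\zeta_t$ and convexity give
$$\|y_t\|_2^2\le(1-7h_t)\|y_{t-1}\|_2^2+p_t\|z_{t-1}-z_{t-1}^\circ\|_2^2+Ch_t/m_t^2 .$$
Proposition 2 gives $\|y_t\|_2\le C/m_t$ for $t\le s$. Then (6) gives $\|z_s-z_s^\circ\|_2\le C\ell$, and both centers are frozen afterwards. A second application of Proposition 2, with $A'=C\ell^2$, bounds $y_t$ for all $t$. The last claim follows from (2). ∎

**Lemma 3** (weak correlation). *We have $\|X_T\|_2\le C(1+I_1)$ and*
$$|\mathbb E\langle H^{-2}M_T,X_T\rangle|\le C\big(I_{1/2}+\sqrt W\,I_{3/2}\big).$$

*Proof.* By (4) and Lemma 1, $\|\sum w_t\zeta_t\|_2^2\le CI_1$ and $\sum w_t\|r(\theta_{t-1})\|_2\le CI_1$. This proves the first claim.

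Martingale orthogonality gives
$$\Big|\mathbb E\Big\langle H^{-2}M_T,\sum_tw_t\zeta_t\Big\rangle\Big|\le C\sum_tw_t^2\|\xi_t\|_2\|\zeta_t\|_2\le CI_{1/2}.$$
Hölder's inequality with exponents $4,4,2$, together with Lemmas 1 and 2, gives
$$|\mathbb E\langle H^{-2}M_T,r(\theta_t)-r(\theta_t^\circ)\rangle|\le C\sqrt W\,m_t^{-1/2}(m_t^{-1}+\ell)\le C\big(\sqrt W\,m_t^{-3/2}+m_t^{-1/2}\big).\tag{7}$$

It remains to treat $r(\theta_t^\circ)$. Write $\theta_t^\circ=\sum_{u\le t}A_{t,u}\xi_u$ with deterministic matrices, and let $\alpha_t=\sum_u\|A_{t,u}\|$. Since $z^\circ_{t-1}$ is a convex combination of earlier iterates,
$$\alpha_t\le(1-7h_t)\alpha_{t-1}+h_t\max_{u<t}\alpha_u+8h_t/\mu .$$
By induction, $\alpha_t\le2/\mu$.

The vector $\theta_t^\circ-A_{t,u}\xi_u$ is independent of $\xi_u$, and its $L^2$ norm is at most $\|\theta_t^\circ\|_2$. Therefore
$$
\begin{aligned}
|\mathbb E\langle H^{-2}w_u\xi_u,r(\theta_t^\circ)\rangle|
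&=|\mathbb E\langle H^{-2}w_u\xi_u,r(\theta_t^\circ)-r(\theta_t^\circ-A_{t,u}\xi_u)\rangle|\\
&\le Cw_u\|A_{t,u}\|\,\|\xi_u\|_4^2\,\|\theta_t^\circ\|_2\le C\|A_{t,u}\|\,m_t^{-1/2}.
\end{aligned}
$$
The terms with $u>t$ vanish, so $|\mathbb E\langle H^{-2}M_T,r(\theta_t^\circ)\rangle|\le Cm_t^{-1/2}$. Add (7), multiply by $w_{t+1}$, and sum over $t<T$. ∎

**Lemma 4** (expansion of the risk). *Suppose $WH\hat\theta=U-M_T-X$. Let $U^\circ=\sum_tU_t(H)\xi_t$ for real polynomials $U_t$, and put $\Delta=U-U^\circ-X$. Then*
$$
\begin{aligned}
W^2\|\hat\theta\|_2^2\le{}&\Lambda\max_{\lambda\in[\mu,L]}\Big\{W+2\Big|\sum_tU_t(\lambda)\Big|+\sum_t\frac{U_t(\lambda)^2}{w_t}\Big\}+2|\mathbb E\langle H^{-2}M_T,X\rangle|\\
&+C\big(\sqrt W\,\|U-U^\circ\|_2+\|U^\circ\|_2\|\Delta\|_2+\|\Delta\|_2^2\big).
\end{aligned}
$$

*Proof.* Expand the square of $W\hat\theta=H^{-1}(U^\circ-M_T)+H^{-1}\Delta$. Independence and $\operatorname{Cov}\xi_t\preceq\Sigma/w_t$ give
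$$\|H^{-1}(U^\circ-M_T)\|_2^2\le\operatorname{Tr}\Big[\sum_t\frac{(U_t(H)-w_tI)^2}{w_t}\,H^{-1}\Sigma H^{-1}\Big],$$
which is at most the first term of the claim. Keep the cross term between $M_T$ and $X$, and apply the Cauchy–Schwarz inequality to the others. ∎

The two sums in Lemma 4 come from the scalar runs. The sum $\sum_tU_t(\lambda)^2/w_t$ is $\mathbb E[(U^\circ)^2]$ in run (a), and $\sum_tU_t(\lambda)$ is the value of $U^\circ$ in run (b).

*Proof of Theorem 1.* By (5), Lemma 4 applies with $U=S_T$, $U^\circ=S_T^\circ$ and $X=X_T$. Lemma 1 for runs (a) and (b) bounds the maximum by $W+Cm_T$. Lemmas 1–3 bound the other terms by
$$C\big[I_{1/2}+\sqrt W\,I_{3/2}+\sqrt W(1+\ell m_T)+m_T+(1+I_1+\ell m_T)^2\big].$$
Now use $\ell\sqrt W\le C$, $\ell^2m_T\le C$ and $\Lambda\le C$. ∎

*Proof of Corollary 1.* Both entries in the definition of $m_t$ are nondecreasing $1$-Lipschitz functions of $W_t$. Also $e_0\le1$ and $e_t\ge w_t/\epsilon$. So $(m_t)$ is admissible with $s=T$, for every $T$. Comparison with integrals gives
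$$I_{1/2}\le C(1+W)^{2/3},\qquad I_1\le C(1+W)^{1/3},\qquad I_{3/2}\le\log(1+W).$$
The first claim follows from Theorem 1.

Suppose $n_t/N_t\to0$. By Proposition 3, $B_T=O(1)$, and so $\delta_T:=\sup_{u>T}w_u/(\epsilon W_u)\to0$. Once $\delta_T\le1$, separating $u\le T$ from $u>T$ gives
$$e_T\le\max\Big\{\max_{u\le T}w_u/\epsilon,\ \delta_TW\Big\}=o(N).$$
For polynomial schedules, $\delta_T=O(1/T)$, so the right-hand side is $O(n_T)$.

Finally, $\|\sum_t(n_t-w_t)\theta_{t-1}\|_2\le CB_T$. Replacing the weights $w_t$ by $n_t$ thus changes the mean squared error by $O(N^{-3/2})$. ∎

*Proof of Corollary 2.* At the last index $t$ with $W_t\le W/2$,
$$m_t=1+W_t\ge(1+W_{t+1})/2\ge(2+W)/4 .$$
Hence $m_s\ge(2+W)/4$. The other conditions for admissibility are immediate.

Since $w_t\le\bar m$, we have $\bar m+W-W_{t-1}\le2(\bar m+W-W_t)$. Treating the two entries of the minimum separately,
$$I_a\le(1+2^a)\int_1^{1+W}u^{-a}\,du .$$
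Thus
$$I_{1/2}\le C\sqrt W,\qquad I_1\le C\log(1+W),\qquad I_{3/2}\le C,\qquad m_T\le C\max_{t\le T}n_t.\tag{8}$$
Apply Theorem 1, with $W\ge N/2$ and $1/W\le1/N+2B_T/N^2$. ∎

### A.2 Proofs for Section 4.2

Put $\sigma_0^2=\sigma^2/2$. All problems below are $\mu$-strongly convex and have additive gradient noise $\mathcal N(0,\sigma_0^2I/d)$. The fourth moment of its norm is at most $3\sigma_0^4\le\sigma^4$.

Within a mini-batch, the deviations from $g_t$ have a known law and are independent of the problem, the past and $g_t$. We count them as internal randomness, so the algorithm observes only $g_t$. Fix an algorithm and denote its queries by $x_t$.

Let $\nu$ be a probability measure on $[\mu,L]$ with infinite support, and set
$$E_k=\min_{\deg P<k}\int\big(\lambda^{-1}-P(\lambda)\big)^2\,d\nu,\qquad E_0=\int\lambda^{-2}\,d\nu .$$
Take deterministic diagonal matrices with entries in the support of $\nu$, whose spectral distributions converge to $\nu$ as $d\to\infty$. Let $H$ be the conjugate of such a matrix by a Haar orthogonal matrix.

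Put $N_*=9\sigma_0^2/(\mu D_0)^2$, and independently draw $b\sim\mathcal N(0,\sigma_0^2I/(N_*d))$. Consider $\nabla F(\theta)=H\theta-b$. As $d\to\infty$, we have $\Lambda\to\sigma_0^2E_0$, and $\|\theta^*\|\le D_0/2$ with probability tending to one.

**Lemma 5** (gradually revealed linear systems). *Fix $\tau\ge0$ and put*
$$a_t^2=\frac{\sigma_0^2}{N_*+N_{t-1}}-\frac{\sigma_0^2}{N_*+N_t}\quad(t\le\tau),\qquad a_{\tau+1}^2=\frac{\sigma_0^2}{N_*+N_\tau}.$$
*Any vector $x_{\tau+1}$ computed after $\tau$ rounds satisfies, as $d\to\infty$,*
$$\|x_{\tau+1}-\theta^*\|^2\ge\sum_{t=1}^{\tau+1}a_t^2E_{\tau+1-t}-o_{\mathbb P}(1).$$

*Proof.* **Innovations.** Write $g_t=Hx_t-Y_t$ with $Y_t=b-\xi_t$. The increments of the Gaussian martingale $\mathbb E[b\mid Y_1,\dots,Y_t]$ and its final residual give
$$b=\sum_{t\le\tau+1}a_t\omega_t .$$
Here the $\omega_t\sim\mathcal N(0,I/d)$ are independent of each other and of $H$. For $t\le\tau$, $Y_t$ is a function of $\omega_1,\dots,\omega_t$.

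**Enlarged information.** Let $\mathcal V_0=\{0\}$, and let $\mathcal G_0$ be generated by the internal randomness. In round $t$, choose measurably a unit vector $u_t\perp\mathcal V_{t-1}$ such that
$$x_t\in\mathcal E_t:=\mathcal V_{t-1}+\mathbb Ru_t .$$
Obtain $\mathcal G_t$ from $\mathcal G_{t-1}$ by revealing $H|_{\mathcal E_t}$ and $\omega_t$. Set $\mathcal V_t=\mathcal E_t+H\mathcal E_t+\mathbb R\omega_t$. Then $g_t$ and $x_{t+1}$ are $\mathcal G_t$-measurable. The space $\mathcal E_{\tau+1}$ contains $x_{\tau+1}$ and is spanned by
$$H^j\omega_t\quad(0\le j\le\tau-t),\qquad H^ju_t\quad(0\le j\le\tau+1-t).\tag{9}$$

**Invariance.** Given $\mathcal G_t$, the law of $H$ is invariant under conjugation by orthogonal maps that fix $\mathcal V_t$ pointwise. We prove this by induction; it holds for $t=0$.

Let $\Gamma$ be the compact group fixing $\mathcal E_t$ pointwise. It preserves the law of $H$ given $\mathcal G_{t-1}$. The statistic $\Phi(H)=H|_{\mathcal E_t}$ satisfies $\Phi(QHQ^\top)=Q\Phi(H)$ for $Q\in\Gamma$. Averaging a version of the conditional law given $\Phi$ over the Haar measure of $\Gamma$ gives an equivariant version. At a value $\phi$, this version is invariant under all $Q\in\Gamma$ with $Q\phi=\phi$, which include all $Q$ fixing $\mathcal V_t$. Revealing the independent vector $\omega_t$ does not change the law.

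**Asymptotic orthogonality.** List the vectors in the order $u_1,\omega_1,\dots,u_{\tau+1},\omega_{\tau+1}$. For any two entries $v,v'$ of this list and any continuous $\varphi$,
$$\langle v,\varphi(H)v'\rangle\to\mathbf 1_{\{v=v'\}}\int\varphi\,d\nu\quad\text{in probability.}\tag{10}$$
If the later entry is $\omega_t$, it is independent of $H$ and of all earlier entries, and (10) follows from Chebyshev's inequality.

If the later entry is $u_t$, all earlier entries are $\mathcal G_{t-1}$-measurable and lie in $\mathcal V_{t-1}$. Conjugate $H$ by an independent Haar rotation of $\mathcal V_{t-1}^\perp$. By invariance, the inner product has the same law as if $u_t$ were uniform on the unit sphere of $\mathcal V_{t-1}^\perp$ and conditionally independent of $H$. Since $\dim\mathcal V_{t-1}$ is bounded, Chebyshev's inequality again gives (10).

**Conclusion.** Let $\psi_k=\lambda^{-1}-P$ attain $E_k$. It is orthogonal in $L^2(\nu)$ to the polynomials of degree less than $k$. Put
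$$y=\sum_ta_t\psi_{\tau+1-t}(H)\omega_t,\qquad A=\sum_ta_t^2E_{\tau+1-t}.$$
By (10), $\|y\|^2\to A$ and $\langle y,\theta^*\rangle\to A$. The inner product of $y$ with each vector in (9) tends to zero.

The Gram matrix of (9) tends to a block diagonal matrix whose blocks are moment matrices of $\nu$. These are invertible because $\nu$ has infinite support. Hence the orthogonal projection $\Pi y$ of $y$ onto $\mathcal E_{\tau+1}$ tends to zero in probability. Since $\|\theta^*\|=O_{\mathbb P}(1)$,
$$\|x_{\tau+1}-\theta^*\|\ge\frac{\langle\theta^*,y-\Pi y\rangle}{\|y\|}\to\sqrt A .\qquad∎$$

*Proof of Theorem 2.* **The term $V_T$.** Apply Lemma 5 with $\tau=T$. The problem belongs to $\mathcal P$ with probability tending to one, so
$$\sup_{\mathcal P}\frac{\mathbb E\|\hat\theta-\theta^*\|^2}\Lambda\ge\frac1{N_*+N}+\frac v{(N_*+N)^2},\qquad v:=\sum_{k=1}^Tn_{T+1-k}\frac{E_k}{E_0}\le N .$$
It follows that $\mathcal D_T\ge v-3N_*$.

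With $d\tilde\nu=\lambda^{-2}d\nu/E_0$, we have $E_k/E_0=\min_{R\in\mathcal R_k}\int R^2d\tilde\nu$. Every probability measure $\tilde\nu$ with infinite support arises in this way. Allowing finite support does not change the supremum of $v$, since mixing in a fraction $\delta$ of the uniform law retains at least $(1-\delta)v$.

The function $\int\sum_kn_{T+1-k}R_k^2\,d\tilde\nu$ is continuous and convex in the polynomials. It is continuous and linear on the compact convex set of probability measures on $[\mu,L]$. Under these conditions Sion's theorem [12] exchanges the supremum and the infimum, so $\sup v=V_T$.

**The bounds (3).** Let $\nu$ be the image of the semicircle law on $[-1,1]$ under $\lambda=\mu(1-q)^{-2}(1+q^2-2qx)$. The Chebyshev polynomials $\mathsf U_j$ of the second kind are orthonormal for the semicircle law, and
$$(1+q^2-2qx)^{-1}=\sum_{j\ge0}q^j\mathsf U_j(x).$$
Hence $E_k/E_0=q^{2k}$, which gives the lower bound. For the upper bound, the rescaled Chebyshev polynomial of the first kind in $\mathcal R_k$ has maximum modulus $1/\cosh(k\log q)$ on $[\mu,L]$.

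For the other two terms we use the following inequality:
$$N\Big(\frac N{N-x}-1\Big)\ge x\qquad(x<N).\tag{11}$$

**The term $\sqrt N$.** Take $d=1$ and $F_\beta'(\theta)=\psi(\theta-\beta)$ for $|\beta|\le D_0$, where
$$\psi(0)=0,\qquad\psi'(x)=L-\min\{L'|x|,\,L-\mu\}.$$
These problems lie in $\mathcal P$, with $\theta^*=\beta$ and $\Lambda=\sigma_0^2/L^2$. In Proposition 4,
$$J=\frac{\pi^2}{D_0^2}+\sigma_0^{-2}\sum_tn_t\,\mathbb E[\psi'(x_t-\beta)^2]\le CN .$$
Its second inequality shows that $|x_t-\beta|\ge c/\sqrt N$ with probability at least $1/2$, for each $t$. Therefore $\mathbb E[\psi'(x_t-\beta)^2]\le L^2(1-c/\sqrt N)$, and $J\le(N-c\sqrt N+C)/\Lambda$. The first inequality of Proposition 4 and (11) give the claim.

**The term $N_j$.** Let $\nu$ be a semicircle law on a fixed closed interval inside $(\mu,L)$. Apply Lemma 5 with $\tau=0,\dots,j-1$. In each case $a_1^2\ge c$ and $E_\tau\ge e^{-Cj}$.

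By Fubini's theorem, we can fix $d$ and a quadratic $F_0$, with Hessian $H$ and minimizer $\theta^\sharp$, such that $\|\theta^\sharp\|\le D_0/2$ and the event
$$\mathcal A=\{\|x_t-\theta^\sharp\|>\varrho\text{ for all }t\le j\},\qquad\varrho=e^{-Cj},$$
has probability at least $1/2$.

Choose a smooth $\chi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$, with $-1\le u\chi'(u)\le0$. This is possible because $\log4>1$. For $\|\beta\|\le h:=c\varrho^2$, let
$$F_\beta(\theta)=F_0(\theta)-\langle\beta,\theta-\theta^\sharp\rangle\,\chi\big(\|\theta-\theta^\sharp\|/\varrho\big).$$
The second and third derivatives of the perturbation have operator norms at most $Ch/\varrho$ and $Ch/\varrho^2$. For small $c$, the Hessian of $F_\beta$ thus lies between $\mu I$ and $LI$ and is $L'$-Lipschitz. The minimizer is $\theta^\sharp+H^{-1}\beta$, at distance less than $\min\{\varrho/4,D_0/2\}$ from $\theta^\sharp$. All these problems belong to $\mathcal P$ and share $\Lambda=\sigma_0^2\operatorname{Tr}(H^{-2})/d$.

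Outside the ball of radius $\varrho$ around $\theta^\sharp$, $F_\beta=F_0$. So $\mathbb P(\mathcal A)$ does not depend on $\beta$, and $\partial_\beta\nabla F_\beta(x_t)=0$ on $\mathcal A$ for $t\le j$. At every point, $-\partial_\beta\nabla F_\beta$ is symmetric with eigenvalues $\chi(u)$ and $\chi(u)+u\chi'(u)$, so its norm is at most $1$.

Apply Proposition 4 in an eigenbasis of $H$, with $a=h/\sqrt d$. Then
$$J_i\le\frac{\pi^2d}{h^2}+\frac d{\sigma_0^2}\Big(N-\frac{N_j}2\Big).$$
Writing $\lambda_i$ for the eigenvalues of $H$, the Bayes risk is at least
$$\sum_i\frac1{\lambda_i^2J_i}\ge\frac\Lambda{N-N_j/2+\pi^2\sigma_0^2/h^2}.$$
Inequality (11) finishes the proof. ∎

*Proof of Corollary 3.* Corollary 1 gives $1\Rightarrow2$. The implication $2\Rightarrow3$ follows from the definition and $\mathcal D_T\ge-C$. Theorem 2 gives $q^2n_T\le\mathcal D_T+C$, so $3\Rightarrow1$. ∎

*Proof of Corollary 4.* The first statement follows from Corollary 2, Proposition 3 and Theorem 2.

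For the second, put $\Xi=C_\rho\log^{1+\rho}(2C_\rho)$ and note that $N_t\asymp C_\rho t^{1+\rho}+t$. Proposition 3 gives $B_T\le C\Xi$, which is at most $N/2$ when $T\ge C\log(2C_\rho)$ with $C$ large. Also $\max_tn_t\le n_T+n_1\le n_T+C\Xi$. Corollary 2 gives the upper bound.

For $T\ge C$, Theorem 2 gives $\mathcal D_T\ge c(\sqrt N+n_T)$. This suffices when $C_\rho$ is bounded. For large $C_\rho$, take $j=\lfloor c\log C_\rho\rfloor$ with $c$ so small that $e^{Cj}\le\sqrt{C_\rho}$. Then $N_j/2-e^{Cj}-C\ge c\,\Xi$. ∎

### A.3 Proof for Section 4.3

*Proof of Theorem 3.* Write $n=n_T$. Theorem 2 gives $\mathcal D_T\ge V_T-C$ and $V_T\ge q^2n\to\infty$. So it suffices to prove $\mathcal D_T\le V_T+o(n)$. We use the notation of Appendix A.1.

**The algorithm.** Fix $K$ and polynomials $R_k\in\mathcal R_k$ of degree exactly $k$, for $k\le K+1$. The $O$ and $o$ terms below may depend on them. The polynomial $P_k=(1-R_k)/\lambda$ has degree exactly $k-1$, so there are real coefficients with
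$$P_k(\lambda)=b_k+\lambda\sum_{j<k}a_{jk}P_j(\lambda).\tag{12}$$

Put $T'=T-K$ and $n_{(k)}=n_{T+1-k}$. By Proposition 3, $W=N-O(1)$, and the last $K$ weights are uncapped for large $T$.

Run the algorithm of Corollary 2 with horizon $T'$. Set $z=z_{T'}$, $G_{K+1}=S_{T'}$ and $v_{K+1}=0$. For $j=K,\dots,1$, compute
$$v_j=\sum_{k>j}a_{jk}G_k,$$
query $z+v_j/n_{(j)}$ in round $T+1-j$, and set $G_j=n_{(j)}g_{T+1-j}$. Return
$$\hat\theta=\frac1W\Big(W_{T'}\bar\theta_{T'}+\sum_{k\le K}n_{(k)}z-\sum_{k\le K+1}b_kG_k\Big).$$

**An exact decomposition.** Take $\theta^*=0$ and put $\eta_k=G_k-Hv_k$. By (12),
$$\sum_kP_k(H)\eta_k=\sum_k\Big(P_k(H)-H\sum_{j<k}a_{jk}P_j(H)\Big)G_k=\sum_kb_kG_k .$$
For $k\le K$,
$$\eta_k=n_{(k)}(Hz+\xi_{T+1-k})+X_{(k)},$$
where $X_{(k)}$ is $n_{(k)}$ times the term $\zeta+r$ at that round's query. Combining this with (5) at time $T'$,
$$WH\hat\theta=U-M_T-X,\qquad U=\sum_{k\le K+1}R_k(H)\eta_k,\qquad X=X_{T'}+\sum_{k\le K}X_{(k)} .$$
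We apply Lemma 4 with
$$U^\circ=\sum_{k\le K}n_{(k)}R_k(H)(Hz^\circ+\xi_{T+1-k})+R_{K+1}(H)S_{T'}^\circ .$$

**The nonlinear terms.** We have $m_s\ge W_{T'}/4$ and $W_{T'}\sim N$. Hence $\ell=O(\log N/N)$. Lemma 1 and (8) give
$$\|z\|_4=O(N^{-1/2}),\qquad\|G_{K+1}\|_4\le Cn_{(K+1)}^{1/2}.$$
Since the schedule is nondecreasing, $n_{(k)}\le n_{(j)}$ for $k>j$. Downward induction using (4) then gives
$$\|z+v_j/n_{(j)}\|_4=O(n_{(j)}^{-1/2}),\qquad\|G_j\|_4=O(n_{(j)}^{1/2}),\qquad\|X_{(j)}\|_2=O(1).$$

The last $K$ noises are independent of $X_{T'}$. So Lemmas 1–3 and (8) yield
$$
\begin{gathered}
|\mathbb E\langle H^{-2}M_T,X\rangle|=O(\sqrt N),\qquad\|U-U^\circ\|_2=O\Big(1+\frac{n\log N}N\Big),\\
\|U^\circ\|_2=O(\sqrt n),\qquad\|\Delta\|_2=O(\log N).
\end{gathered}
$$
Because $n/\sqrt N\to\infty$, every term of Lemma 4 after the first is $o(n)$.

**The linear term.** In run (b), Lemma 1 gives $\lambda z^\circ+1=O(N^{-1/2})$ and $S_{T'}^\circ=O(\sqrt n)$. Hence $U^\circ=O(\sqrt n)=o(n)$.

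In run (a), Minkowski's inequality gives
$$\|U^\circ\|_2\le\Big(\sum_{k\le K}n_{(k)}R_k(\lambda)^2\Big)^{1/2}+O\Big(\frac n{\sqrt N}\Big)+C\sqrt n\,|R_{K+1}(\lambda)| .$$
Here $C$ does not depend on $K$ or on the polynomials, and $n/\sqrt N=o(\sqrt n)$. Take $R_{K+1}=(1-\lambda/L)^{K+1}$. Since $\Lambda\ge c$ on $\mathcal P$, Lemma 4 gives
$$\frac{\mathcal D_T}n\le\Big[\max_\lambda\Big(\sum_{k\le K}\frac{n_{(k)}}nR_k(\lambda)^2\Big)^{1/2}+C(1-\kappa^{-1})^{K+1}\Big]^2+o(1).\tag{13}$$

**Optimizing the polynomials.** Every subsequence of horizons has a further subsequence along which $n_{(k)}/n\to\pi_k\in[0,1]$ for all $k$. Let
$$v_K^*=\inf_{R_k\in\mathcal R_k}\max_\lambda\sum_{k\le K}\pi_kR_k(\lambda)^2 .$$
For each $\delta>0$, eventually $n_{(k)}/n\ge(1-\delta)\pi_k$ for all $k\le K$. Thus $v_K^*\le\liminf V_T/n$, which is finite by (3).

Polynomials of degree exactly $k$ are dense in $\mathcal R_k$. Along the subsequence, (13) therefore gives
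$$\limsup\frac{\mathcal D_T}n\le\Big[\Big(\liminf\frac{V_T}n\Big)^{1/2}+C(1-\kappa^{-1})^{K+1}\Big]^2 .$$
Letting $K\to\infty$ proves $\mathcal D_T\le V_T+o(n)$.

**The constant $c_\kappa$.** Using Chebyshev polynomials for $k>K$,
$$c_{\kappa,K}\,n_{(K)}\le V_T\le n\Big(c_{\kappa,K}+\sum_{k>K}\cosh^{-2}(k\log q)\Big).$$
If $n_{t+1}/n_t\to1$, this gives $V_T/n\to c_\kappa$. Finally, (3) with unit mini-batches gives
$$\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}=\frac{q^2}{1-q^2}\le c_\kappa\le\int_0^\infty\frac{du}{\cosh^2(u\log q)}=\frac1{\log(1/q)}\le\frac{\sqrt\kappa}2.\qquad∎$$

## Appendix B. Technical propositions

The first proposition is a standard form of the smoothness of $L^4$; see [15] for the general theory.

**Proposition 1.** *If $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_4^2\le\|X\|_4^2+4\|Y\|_4^2$. Hence $\|\sum Y_i\|_4^2\le4\sum\|Y_i\|_4^2$ for martingale differences $Y_i$.*

*Proof.* Expand $\|X+Y\|^4$. The term $4\|X\|^2\langle X,Y\rangle$ has mean zero. The other terms sum to at most $\|X\|^4+8\|X\|^2\|Y\|^2+3\|Y\|^4$, whose mean is at most $(\|X\|_4^2+4\|Y\|_4^2)^2$. ∎

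**Proposition 2.** *Let $(m_t)$ be admissible, $h_t=w_t/m_t$, $k\in\{1,2\}$ and $A,A'\ge0$. Suppose $u_0\le A$ and*
$$u_t\le\big(1-(k+1)h_t\big)u_{t-1}+h_t\big(Am_t^{-k}+A'\big)$$
*up to some time. Then $u_t\le Am_t^{-k}+A'$ up to that time.*

*Proof.* We have $1-(k+1)h_t\le(1-h_t)^{k+1}$ and $m_{t-1}\ge(1-h_t)m_t$. Hence $(1-(k+1)h_t)m_{t-1}^{-k}\le(1-h_t)m_t^{-k}$, and the claim follows by induction. ∎

**Proposition 3.** *If $n_t/N_t\to0$, then $w_t=n_t$ for all large $t$. If $n_t=\lceil C_\rho t^\rho\rceil$ with $\rho>-1$ and $C_\rho\ge1$, then $\sup_TB_T\le C\,C_\rho\log^{1+\rho}(2C_\rho)$, where $C$ may depend on $\rho$.*

*Proof.* Let $\varrho_t=(1+W_t)/(1+N_t)\in(0,1]$. For large $t$, $n_t\le\epsilon(1+N_{t-1})$. Then $w_t\ge\varrho_{t-1}n_t$, so $\varrho_t\ge\varrho_{t-1}$. Thus $\varrho_t$ is bounded away from zero, and $n_t/(1+W_{t-1})\to0$. This proves the first claim.

For the second, put $A=\lceil2^{\max(\rho,0)}\rceil$, so that $n_u\ge n_t/A$ for $t/2\le u<t$. If at least $A/\epsilon$ of these indices have $w_u=n_u$, then $W_{t-1}\ge n_t/\epsilon$. Otherwise, since every capped step multiplies $1+W$ by $1+\epsilon$,
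$$1+W_{t-1}\ge(1+\epsilon)^{t/2-1-A/\epsilon}.$$
This is at least $n_t/\epsilon$ for $t\ge t_1:=\lceil C\log(2C_\rho)\rceil$. In both cases $w_t=n_t$ for $t\ge t_1$, so $B_T\le N_{t_1}\le C\,C_\rho t_1^{1+\rho}$. ∎

The last proposition is the van Trees inequality [6], together with a small-ball bound that has the same proof.

**Proposition 4.** *Suppose $g_t=\nabla F_\beta(x_t)+\xi_t$ with independent $\xi_t\sim\mathcal N(0,\sigma_0^2I/(dn_t))$, where $\nabla F_\beta(x)$ is continuously differentiable in $\beta$ with bounded derivative. Let the coordinates $\beta_i$ be independent, with density $a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$. Put*
$$J_i=\frac{\pi^2}{a^2}+\frac d{\sigma_0^2}\sum_{t\le T}n_t\,\mathbb E\|\partial_{\beta_i}\nabla F_\beta(x_t)\|^2 .$$
*Then every real statistic $Z$ and every $\delta>0$ satisfy*
$$\mathbb E(\beta_i-Z)^2\ge1/J_i,\qquad\mathbb P(|\beta_i-Z|<\delta)\le\delta\sqrt{J_i}.$$

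*Proof.* Let $\mathcal S$ be the derivative in $\beta_i$ of the log joint density of $\beta$ and the observations, given the internal randomness. It is the sum of the prior score and $T$ Gaussian scores. These are martingale differences, so $\mathbb E\mathcal S^2=J_i$.

Let $\varphi$ be the projection onto $[-\delta,\delta]$. Integration by parts in $\beta_i$ gives
$$\mathbb P(|\beta_i-Z|<\delta)=-\mathbb E[\varphi(\beta_i-Z)\mathcal S]\le\min\{\delta,\|\beta_i-Z\|_2\}\sqrt{J_i}.$$
This proves the second inequality. Letting $\delta\to\infty$ proves the first. ∎
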